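# THE BREAKDOWN OF ℓ₁-REGRESSION UNDER OUTLIERS OF RANDOM SIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $q$-strong design matrix gives $\ell_1$-regression a bounded solution under any $q$ outliers in the dependent variable. We ask how many outliers it withstands if their positions are arbitrary but fixed in advance, their sizes are arbitrary, and their signs are independent fair coin tosses. For any fixed tolerated probability of breakdown and large $q$, the answer is $2q-\Theta(\min\{q,\,p+\sqrt q\})$ in the worst case over full-rank designs with $p$ columns and strength at least $q$. If $p=o(\sqrt q)$ and there are about $2q-x\sqrt{2q}$ outliers, with $x>0$ fixed, the worst-case probability of breakdown has the same limit as for the median of $2q$ observations. For $q+1$ outliers we find this probability exactly. As an application, we limit what random search can reveal about the strength of a design.

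**Key words.** $\ell_1$-regression, breakdown point, $q$-strength, random signs, metric entropy

**AMS subject classifications.** 62F35, 62J05, 90C05, 60D05

## 1. Introduction.

This paper concerns the $q$-strength of a design matrix, which Giloni and Padberg [9] define by requiring a linear system to be solvable for every choice of $q$ observations and of signs for their errors. To bound the strength of a large design they test randomly drawn signs. This raises a question: what does the worst-case number $q$, by itself, guarantee for random signs?

We show that it guarantees $2q-O(p+\sqrt q)$ outliers, where $p$ is the number of parameters, and that both terms of the deficit are necessary (Theorem 2 and Corollary 1). For $p=o(\sqrt q)$ we obtain the exact limit of the worst-case probability of breakdown (Theorem 3). At the other extreme, if $p\ge(q+1)/2$, then $q+1$ outliers can cause breakdown with probability at least $1/2$ (Theorem 1). Beyond its strength, we assume only that the design has full column rank.

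### 1.1. ℓ₁-regression and q-strength.

Let $X$ be an $n\times p$ matrix of rank $p$ with rows $x^i$, $i\in N=\{1,\dots,n\}$. An $\ell_1$-fit to $y\in\mathbb R^n$ is a minimizer of $\|y-X\beta\|_1$. Let $S\subseteq N$ index the contaminated observations, let $\sigma\in\{-1,1\}^S$ list the signs of their errors, and put
$$Z=N-S,\qquad h(\xi)=\|X_Z\xi\|_1 .$$
The system studied in [9] is
$$uX_Z=-\sigma^TX_S,\qquad \|u\|_\infty\le1. \tag{1}$$
By linear programming duality, (1) is unsolvable if and only if $\sigma\cdot X_S\xi>h(\xi)$ for some $\xi$. We then call $\sigma$ *fatal*. We call $\sigma$ *critical* if $\sigma\cdot X_S\xi\ge h(\xi)$ for some $\xi\ne0$. This weaker condition underlies the $s$-stability of [9]. The following standard lemma explains both notions.

**LEMMA 1.** *Fix $y$, and let $g$ range over the vectors with $g_Z=0$ and $\sigma_ig_i\ge0$ for $i\in S$. If $\sigma$ is not critical, all $\ell_1$-fits to $y+g$ are bounded uniformly in $g$. If $\sigma$ is fatal and $g_S=\vartheta\sigma$, all $\ell_1$-fits diverge as $\vartheta\to\infty$.*

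*Proof.* The fits minimize $F(\beta)=\|y+g-X\beta\|_1-\|g\|_1$. We have $F(0)\le\|y\|_1$ and $F(\beta)\ge h(\beta)-\sigma\cdot X_S\beta-\|y\|_1$. If $\sigma$ is not critical, $h(\beta)-\sigma\cdot X_S\beta$ is at least a positive multiple of $\|\beta\|_2$, which proves the first claim.

If $g_S=\vartheta\sigma$, then $F(t\xi)\le t\,(h(\xi)-\sigma\cdot X_S\xi)+\|y\|_1$ for fixed $t>0$ and large $\vartheta$. For fatal $\sigma$ this gives $\min F\to-\infty$. Since $F(\beta)\ge-\|y-X\beta\|_1$, the minimizers leave every bounded set. □

The *strength* $q(X)$ is the largest $q$ such that no $\sigma$ with $|S|\le q$ is fatal; in the terms of [9], $X$ is $q(X)$-strong. Thus $q(X)\ge q$ if and only if
$$\sum_{i\in T}|x^i\xi|\le\sum_{i\in N-T}|x^i\xi|\qquad\text{for all }\xi\text{ and all }T\subseteq N\text{ with }|T|\le q. \tag{2}$$

## 2. Breakdown under random signs.

### 2.1. The probability of breakdown.

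From now on $\sigma$ is uniform on $\{-1,1\}^S$. Let $\pi(q,p,k)$ be the largest probability that $\sigma$ is fatal, over all $n$, all designs with $p$ columns and $q(X)\ge q$, and all $S$ with $|S|=k$. Define $\bar\pi(q,p,k)\ge\pi(q,p,k)$ in the same way for critical $\sigma$. By Lemma 1, an upper bound on $\bar\pi$ applies even if the sizes of the outliers are chosen after their signs are known.

Since $\pi=0$ for $k\le q$, we take $q<k\le2q$ and $S=\{1,\dots,k\}$, and we write
$$\Delta=2q-k .$$

*Example 1.* Let $X$ be a column of $2q$ ones, so that the fit is a median. Then $q(X)=q$, and $\sigma$ is fatal exactly when $|\sum_i\sigma_i|>\Delta$. Adding this column to any design as a new diagonal block preserves (2). Hence $\pi$ is nondecreasing in $p$, and
$$\pi(q,p,k)\ge P\big(|\sigma_1+\dots+\sigma_k|>\Delta\big).\qquad□ \tag{3}$$

Put $b(m,j)=2^{-m}\sum_{i<j}\binom mi$. We use the classical fact [5] that $m$ hyperplanes through the origin cut $\mathbb R^p$ into at most $2^mb(m-1,p)$ regions, with equality in general position.

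**PROPOSITION 1.** $\pi(q,p,k)\le2^k\,b(k-1,p)\,b(k,k-q)$.

*Proof.* If $\sigma\cdot X_S\xi>h(\xi)$, then $T=\{i\in S:\sigma_ix^i\xi>0\}$ violates the inequality in (2), so $|T|\ge q+1$. Replace any zero rows of $X_S$ by nonzero ones, and move $\xi$ slightly into a region of the hyperplanes $x^i\xi=0$, $i\in S$. Then $\sigma$ differs from the sign vector of this region in fewer than $k-q$ places. For each region, that has probability $b(k,k-q)$. □

**PROPOSITION 2.** *If $p\le r\le k$, then $\pi(q,p,k)\ge b(r-1,p)\,b(k-r,k-q)$.*

*Proof.* Choose $x^1,\dots,x^r\in\mathbb R^p$ with any $p$ of them independent. For $r<i\le k$ let $x^i=\varepsilon x^1$, where $\varepsilon>0$ is small. With $v=X_S\xi$ and $t=\varepsilon|v_1|$, define
$$h_0(\xi)=|v_1|+(\Delta-r)t+\sum_{i=2}^r\max\{|v_i|,2t\}.$$
Then $h_0(\xi)=\|A\xi\|_1$, where $A$ has the rows $(1+(\Delta-r)\varepsilon)x^1$ and $\frac12x^i\pm\varepsilon x^1$ for $2\le i\le r$. For $T\subseteq S$ with $|T|\le q$,
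$$\sum_{i\in T}|v_i|-\sum_{i\in S-T}|v_i|\le\sum_{i\in S}\big||v_i|-t\big|+\Delta t\le h_0(\xi).$$

Let $X_Z$ consist of $m>2q$ copies of $A/(m-2q)$. Then $h=mh_0/(m-2q)$, and any $q$ rows of $X_Z$ contribute at most $qh_0/(m-2q)$ to $h$. So for any $T\subseteq N$ with $|T|\le q$, the left side of (2) minus the right side is at most
$$h_0+\frac{2qh_0}{m-2q}-\frac{mh_0}{m-2q}=0 .$$
Hence $q(X)\ge q$.

Pick one $\xi$ in each region of the first $r$ hyperplanes. For small $\varepsilon$, each of these satisfies $|v_i|\ge2t$ for all $i\le r$. Suppose that $(\sigma_1,\dots,\sigma_r)$ is the sign vector of the region of $\xi$, and that $j$ of the other signs differ from $\sigma_1$. Then
$$\sigma\cdot v-h_0(\xi)=2t\,(k-q-j).$$
Since $h\to h_0$ as $m\to\infty$, every such $\sigma$ with $j<k-q$ is fatal for large $m$. These $\sigma$ have the stated probability. □

Note that $b(k-r,k-q)$ is the probability that a sum of $k-r$ random signs exceeds $\Delta-r$.

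**THEOREM 1.** *For all $p,q\ge1$,*
$$\pi(q,p,q+1)=2^{-q}\sum_{i<p}\binom qi .$$

*Proof.* For $p\le q+1$, Propositions 1 and 2 agree when $r=k=q+1$. For larger $p$ both sides equal 1, by monotonicity in $p$. □

In particular, $\pi(q,p,q+1)\ge\frac12$ once $p\ge(q+1)/2$.

For $p=o(q)$, Proposition 1 already gives an asymptotic doubling, but it needs $\Delta$ of order $\sqrt{pq\log(q/p)}$. Counting agreements cannot reduce this below $\sqrt{pq}$. Indeed, if $X_S$ is a balanced one-way layout, the best agreement of $\sigma$ with a region has mean $k/2+\Theta(\sqrt{pk})$.

To reach $p+\sqrt q$ we use the convexity of $h$. We show that the vectors $X_S\xi$ that witness breakdown are, after scaling, close to sign vectors outside a few large entries. Two such vectors are nearly equal or nearly opposite unless their large entries conflict. So a few coordinates of $\sigma$ almost determine the sign vector with which $\sigma$ would have to correlate, as if there were only one.

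### 2.2. Vectors that are close to sign vectors.

Let $V=\{X_S\xi:\xi\in\mathbb R^p\}$. Write $[v]_M$ for $v$ with its entries clipped to $[-M,M]$. Write $\tau(v)$ for the sign vector of $v$, with $+1$ at zero entries. For $M\ge2$ and real $j>0$ put
$$V_j=\{v\in V:\|[v]_M-\tau(v)\|_2^2\le j\}.$$
Note that $V_j=-V_j$. The point of the next bound is that it does not involve $k$.

**LEMMA 2.** *Let $j\ge2p$ and $0<\varepsilon\le1$. If $\mathcal P\subseteq V_j$ is finite and $\|[v]_M-[v']_M\|_2>\varepsilon\sqrt j$ for all distinct $v,v'\in\mathcal P$, then*
$$|\mathcal P|\le\big(500\,(j/p)^{5/2}/\varepsilon\big)^p .$$

*Proof.* Put $\delta=p/j\le\frac12$. Call $i$ *large* for $v$ if $|v_i|>M$. Each $v\in V_j$ has at most $j$ large coordinates.

We maintain a nonempty family $\mathcal P'\subseteq\mathcal P$, a set $E$ of coordinates that are large for all its members, and an affine subspace $A\subseteq\mathbb R^{S-E}$. Initially these are $\mathcal P$, $\emptyset$, and $V$. After $m$ steps of type (b) below, we shall have $m+\dim A\le p$ and
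$$\operatorname{dist}(v_{S-E},A)^2\le m\varepsilon^2j/(4p)\qquad\text{for all }v\in\mathcal P'. \tag{4}$$

Suppose that $d=\dim A>0$. Let $\lambda_i$ be the diagonal entries of the orthogonal projector onto the direction space of $A$, so that $\sum_i\lambda_i=d$. For $v\in\mathcal P'$, let $\hat v$ be the point of $A$ nearest to $v_{S-E}$. By (4), the sum of $(\hat v_i-\tau_i(v))^2$ over the coordinates that are not large for $v$ is at most $(\sqrt j+\frac12\sqrt j)^2\le3j$. Call such a coordinate *bad* for $v$ if
$$(\hat v_i-\tau_i(v))^2>6j\lambda_i/(\delta d).$$
The bad coordinates of each $v$ have $\sum\lambda_i/d\le\delta/2$. By averaging, some $i$ with $\lambda_i>0$ is bad for at most a fraction $\delta/2$ of $\mathcal P'$. We treat this $i$ in one of two ways.

(a) Suppose $i$ is large for at least a fraction $1-\delta$ of $\mathcal P'$. Keep those members, add $i$ to $E$, and project $A$ by deleting coordinate $i$. Neither the distances nor $\dim A$ increase.

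(b) Otherwise, $i$ is neither large nor bad for at least a fraction $\delta/2$ of $\mathcal P'$. For these members $\hat v_i$ lies in one of two intervals of length $2\sqrt{6j\lambda_i/(\delta d)}$. Cut the two intervals into a total of at most $12\sqrt{j/d}/\varepsilon$ pieces of length at most $\varepsilon\sqrt{j\lambda_i/p}$. Keep the members in the most populated piece. If $z$ is its midpoint, replace $A$ by $\{u\in A:u_i=z\}$. The dimension drops by one. Each squared distance grows by $(\hat v_i-z)^2/\lambda_i\le\varepsilon^2j/(4p)$, so (4) persists.

There are at most $j$ steps of type (a), and the steps of type (b) have distinct values of $d\in\{1,\dots,p\}$. So the process ends with $A$ a point. The surviving fraction of $\mathcal P$ is at least
$$(1-\delta)^j\prod_{d=1}^p\frac{\delta\varepsilon}{24}\sqrt{\frac dj}\ \ge\ \Big(\frac{\varepsilon\delta^{3/2}}{96\sqrt e}\Big)^p,$$
where we used $(1-\delta)^j\ge4^{-p}$ and $p!\ge(p/e)^p$.

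By (4), any two survivors are within $\varepsilon\sqrt j$ of each other outside $E$. On $E$ their clipped entries are $\pm M$, so distinct survivors must have different sign vectors there. The count of regions bounds their number by $\sum_{i\le p}\binom{|E|}{i}\le(e/\delta)^p$. Since $96e^{3/2}<500$, the lemma follows. □

Let $\mathcal T_j$ consist of $0$ and all vectors $t$ with $\|t\|_2^2\le j$ that have the form $[v]_M-[v]_1$ or $[v]_1\pm[v']_1$, where $v,v'\in V_j$.

**LEMMA 3.** *For each $M\ge2$ there are $C_M,c_M>0$ with the following property. If $\Delta\ge C_Mp$, there is a set $\mathcal B_M\subseteq\{-1,1\}^S$ with $P(\mathcal B_M)\le C_Me^{-c_M\Delta}$ such that*
$$|\sigma\cdot t|\le j/M^2\qquad\text{for all }\sigma\notin\mathcal B_M,\ j\ge\Delta,\ t\in\mathcal T_j. \tag{5}$$

*Proof.* We use Dudley's inequality [16, Theorem 8.1.6]. If a set $\mathcal T$ contains $0$, lies in the ball of radius $R$ about $0$, and has covering numbers $\mathcal N(z)$, then
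$$\sup_{t\in\mathcal T}|\sigma\cdot t|\le C\Big(\int_0^R\sqrt{\log\mathcal N(z)}\,dz+uR\Big)$$
with probability at least $1-2e^{-u^2}$, where $C$ is absolute.

Let $j\ge2p$, and let $n_\varepsilon$ be the bound of Lemma 2. The vectors $[v]_1$ and $[v]_M-[v]_1$ are 1-Lipschitz functions of $[v]_M$. Hence $3n_\varepsilon^2$ balls of radius $2\varepsilon\sqrt j$ cover $\mathcal T_j$, and Dudley's bound for $\mathcal T_j$ is at most
$$C'\sqrt j\,\big(\sqrt{p\log(j/p)}+u\big).$$
Take $u=\sqrt j/(4C'M^2)$. If $j/p$ is large enough in terms of $M$, this is at most $j/(2M^2)$.

Let $\mathcal B_M$ be the union of the exceptional events for $j=\Delta,2\Delta,4\Delta,\dots$. Their probabilities sum to at most $C_Me^{-c_M\Delta}$. Since $\mathcal T_j$ increases with $j$, rounding $j$ up to one of these values gives (5). □

### 2.3. Witnesses of breakdown.

Assume that $q(X)\ge q$. Then
$$\sum_{i\in S}w_i|x^i\xi|\le h(\xi)\qquad\text{whenever }w\in[-1,1]^S\text{ and }\sum_iw_i\le\Delta. \tag{6}$$
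Indeed, the vector with entries $(1+w_i)/2$ is a convex combination of incidence vectors of sets of size at most $q$, and (2) applies to each of these sets.

**LEMMA 4.** *For every critical $\sigma$ there is a $\xi$ such that $v=X_S\xi$ and $\tau=\tau(v)$ satisfy*
$$\Delta+\|v-\tau\|_1\le h(\xi)\le\sigma\cdot v. \tag{7}$$

*Proof.* Take $\xi\neq0$ with $h(\xi)\le\sigma\cdot v$. Suppose the support $T$ of $v$ has fewer than $q$ elements. By (2) and $X\xi\ne0$, some $i\in Z$ has $x^i\xi\neq0$. Applying (2) to $T\cup\{i\}$ gives $\|v\|_1+2|x^i\xi|\le h(\xi)\le\|v\|_1$, which is impossible.

We may therefore scale $\xi$ so that the $q$th largest $|v_i|$ equals 1. Apply (6) with $w_i=1$ on $q$ entries of largest modulus and $w_i=-1$ elsewhere. Its left side is then $\Delta+\|v-\tau\|_1$. □

Fix one such *witness* for each critical $\sigma$. Define its *label* $\ell=[v]_1$ and its *score* $G(\sigma)=\sigma\cdot\ell$. We have $\|v-\tau\|_1=\|v-\ell\|_1+\|\ell-\tau\|_1$ and $\sigma\cdot v\le G+\|v-\ell\|_1$. So (7) yields
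$$\Delta+\|\ell-\tau\|_1\le G(\sigma)\le k. \tag{8}$$

For the rest of this subsection let $M\ge14$ and $\Delta\ge C_Mp$. Put $H=\{i:\sigma_iv_i>M\}$. Let $o$ equal $v-[v]_M$ on $H$ and $0$ elsewhere. Let $Q$ be the subcube of sign vectors that agree with $\sigma$ on $H$.

**LEMMA 5.** *If $\sigma\notin\mathcal B_M$ is critical with score $G$, then*
$$\|v-\tau-o\|_1\le2G,\qquad h(\xi)\le2G+\|o\|_1,\qquad|H|\le3G/M,\qquad v\in V_{2MG}.$$

*Proof.* Put $D=\|[v]_M-\tau\|_1$, $D'=\|v-[v]_M-o\|_1$, and $t=[v]_M-\ell$. Then
$$\|v-\tau\|_1=D+D'+\|o\|_1,\qquad\sigma\cdot v=G+\sigma\cdot t+\|o\|_1-D'.$$
So (7) gives $\Delta+D+2D'\le G+\sigma\cdot t$.

We also have $\|t\|_2^2\le\|[v]_M-\tau\|_2^2\le MD$. Thus (5) applies with $j=M(D+\Delta)$ and gives $\sigma\cdot t\le(D+\Delta)/2$. It follows that $(D+\Delta)/2+2D'\le G$.

Consequently $D+D'\le2G$ and $\sigma\cdot t\le G$, which give the first, second, and fourth claims. The third follows from $(M-1)|H|\le D$. □

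**LEMMA 6.** *Let $\sigma,\sigma'\notin\mathcal B_M$ be critical with scores at most $\Gamma$, labels $\ell,\ell'$, and subcubes $Q,Q'$. Then every $\omega\in(Q\cap Q')-\mathcal B_M$ satisfies*
$$\big|\,|\omega\cdot\ell|-|\omega\cdot\ell'|\,\big|\le2\Gamma/M .$$

*Proof.* Put $J=H\cup H'$, so that $|J|\le\Gamma$. Since $Q$ and $Q'$ meet, $\tau$ and $\tau'$ agree on $H\cap H'$. Hence $z=\tau+\tau'+o+o'$ satisfies $|z_i|\ge|o_i|+|o'_i|$ on $J$.

Split $S-J$ into the set $I_+$ where $\tau_i=\tau'_i$ and the set $I_-$ where $\tau_i\ne\tau'_i$. Then $|z_i|=2$ on $I_+$ and $z_i=0$ on $I_-$. We claim that
$$m=\min\{|I_+|,\ |I_-|-|J|\}\le4\Gamma .$$
We may assume $m\ge0$. Let $w$ be $1$ on $J$ and on $m$ elements of $I_+$, be $-1$ on $m+|J|$ elements of $I_-$, and be $0$ elsewhere. Then $\sum_iw_i=0$. Lemma 5 gives $\|v+v'-z\|_1\le4\Gamma$. Using (6), the subadditivity of $h$, and Lemma 5 again,
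$$\|o\|_1+\|o'\|_1+2m-4\Gamma\le\sum_iw_i|v_i+v_i'|\le h(\xi+\xi')\le4\Gamma+\|o\|_1+\|o'\|_1 .$$
This proves the claim.

Thus $\tau$ and $\tau'$ either agree in at most $6\Gamma$ places or disagree in at most $6\Gamma$ places. By (8), one of the vectors $\ell\pm\ell'$ has $\ell_1$-norm at most $14\Gamma$. Its squared Euclidean norm is at most $28\Gamma\le2M\Gamma$, so it belongs to $\mathcal T_{2M\Gamma}$. Now apply (5) to $\omega$. □

### 2.4. Labeled subcubes.

Consider subcubes $Q_1,Q_2,\dots$ of $\{-1,1\}^k$, finitely many in number. Each $Q_a$ fixes the coordinates in a set $H_a$ and carries a label $\ell^a\in[-1,1]^k$. We call them a *$(\rho,\mathcal B)$-system* if $|H_a|\le\rho$ for all $a$ and
$$\big|\,|\sigma\cdot\ell^a|-|\sigma\cdot\ell^{a'}|\,\big|\le\rho\qquad\text{for all }a,a'\text{ and all }\sigma\in(Q_a\cap Q_{a'})-\mathcal B .$$
By Lemmas 5 and 6, the critical sign vectors outside $\mathcal B_M$ with score at most $\Gamma$ give a $(3\Gamma/M,\mathcal B_M)$-system.

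Let $a(\sigma)$ be the first index with $\sigma\in Q_a$, and let
$$\Psi(\sigma)=\max\{|\sigma\cdot\ell^a|:\sigma\in Q_a\}.$$
If no subcube contains $\sigma$, put $a(\sigma)=0$ and $\Psi(\sigma)=0$, with $H_0=\emptyset$ and $\ell^0=(1,\dots,1)$. Write $\sigma^i$ for $\sigma$ with its $i$th sign reversed. Then
$$i\notin H_{a(\sigma)}\cup H_{a(\sigma^i)}\quad\text{implies}\quad a(\sigma)=a(\sigma^i), \tag{9}$$
because the first subcube containing either point then also contains the other.

**LEMMA 7.** *In a $(\rho,\mathcal B)$-system, if $\max\{5,32\rho\}\le\gamma\le k$, then*
$$P(\Psi\ge\gamma)\le e^{-\gamma^2/(24k)}+(6k/\gamma)\,P(\mathcal B).$$

*Proof.* Choose $\mu(\sigma)=\pm\ell^{a(\sigma)}$ so that $\sigma\cdot\mu(\sigma)\ge0$. Let $H(\sigma)$ be the union of $H_{a(\sigma)}$ and the set $H_a$ of an index that attains $\Psi(\sigma)$, with $H(\sigma)=\emptyset$ if $a(\sigma)=0$. Then $|H(\sigma)|\le2\rho$, and
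$$\Psi(\sigma^i)\ge\Psi(\sigma)-2\qquad\text{for }i\notin H(\sigma). \tag{10}$$

Fix $t\in[\gamma/2,\gamma]$, so that $t>\rho+2$. Define
$$f_i(\sigma)=\sigma_i\,\mu_i(\sigma)\,\mathbf 1\{\Psi(\sigma)\ge t\},$$
$$\chi_i(\sigma)=2\cdot\mathbf 1\{i\in H(\sigma),\ \Psi(\sigma)\ge t-2\}+\mathbf 1\{t-2\le\Psi(\sigma)<t\}+\mathbf 1\{\sigma\in\mathcal B\}.$$
We claim that $f_i(\sigma)+f_i(\sigma^i)\le\chi_i(\sigma)+\chi_i(\sigma^i)$. There are three cases.

- If $i$ lies in both $H(\sigma)$ and $H(\sigma^i)$, then $f_i\le\chi_i$ at both points.
- If $i$ lies in just one of them, say $H(\sigma)$, and the left side is positive, then (10) applied at $\sigma^i$ shows that $\Psi(\sigma)\ge t-2$. So $\chi_i(\sigma)\ge2$.
- If $i$ lies in neither, (9) gives $\mu(\sigma^i)=\pm\mu(\sigma)$. With the plus sign, the left side is at most 1, and it vanishes unless exactly one of the two values of $\Psi$ is below $t$. By (10) that value lies in $[t-2,t)$. With the minus sign, $\sigma\cdot\mu(\sigma)$ and $\sigma^i\cdot\mu(\sigma^i)$ are nonnegative and sum to at most 2. So each of the two points either lies in $\mathcal B$ or has $\Psi\le\rho+2<t$.

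This proves the claim. Sum it over $i$, take expectations, and write $P_t=P(\Psi\ge t)$. Outside $\mathcal B$ we have $\sigma\cdot\mu(\sigma)\ge\Psi(\sigma)-\rho$. Therefore
$$(t-\rho)\big(P_t-P(\mathcal B)\big)\le4\rho P_{t-2}+k(P_{t-2}-P_t)+kP(\mathcal B).$$
Since $4\rho\le\gamma/8$, $t-\rho\ge3\gamma/8$, and $\gamma\le k$, this gives
$$P_t\le\frac{k+4\rho}{k+t-\rho}\,P_{t-2}+P(\mathcal B)\le\Big(1-\frac\gamma{6k}\Big)P_{t-2}+P(\mathcal B).$$
Iterate over the values $t=\gamma,\gamma-2,\dots$ in $[\gamma/2,\gamma]$. There are at least $\gamma/4$ of them, and the lemma follows. □

**LEMMA 8.** *Consider a sequence of systems with $k\to\infty$, $\rho=o(\sqrt k)$, and $\min_a\|\ell^a\|_2^2/k\to1$. Then $Y=\sigma\cdot\ell^{a(\sigma)}/\sqrt k$ converges in distribution to a standard normal variable.*

*Proof.* Write $\ell=\ell^{a(\sigma)}$ and $\varphi(s)=Ee^{\mathrm isY}$, with $s$ in a bounded interval. For each coordinate $m$, consider
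$$\ell_m\big(\sigma_m-\mathrm i\tan(s\ell_m/\sqrt k)\big)e^{\mathrm isY}.$$
For large $k$ this has modulus at most 2. Its values at $\sigma$ and $\sigma^m$ cancel whenever $a(\sigma)=a(\sigma^m)$. By (9), the expected number of $m$ with $a(\sigma)\ne a(\sigma^m)$ is at most $2\rho$. Summing over $m$ gives
$$\Big|E\Big[\Big(Y-\frac{\mathrm i}{\sqrt k}\sum_m\ell_m\tan\frac{s\ell_m}{\sqrt k}\Big)e^{\mathrm isY}\Big]\Big|\le\frac{4\rho}{\sqrt k}.$$
Here $k^{-1/2}\sum_m\ell_m\tan(s\ell_m/\sqrt k)=s+o(1)$ uniformly. Hence $\varphi'(s)=-s\varphi(s)+o(1)$ uniformly on bounded intervals. Since $\varphi(0)=1$, we obtain $\varphi(s)\to e^{-s^2/2}$. □

### 2.5. The doubling of the strength.

**THEOREM 2.** *There are absolute constants $C,c>0$ such that, whenever $q<k\le2q-Cp$,*
$$\pi(q,p,k)\le\bar\pi(q,p,k)\le C\exp\big(-c\,(2q-k)^2/q\big).$$

*Proof.* Take $M=200$ and $C\ge C_{200}$. By enlarging $C$ we may assume $\Delta^2\ge48q$. Since $\Delta<q$, we then have $\Delta\ge48$.

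Let $\Delta\le\gamma\le k$. The critical vectors outside $\mathcal B_{200}$ with score in $[\gamma,2\gamma)$ give a system with $\rho=6\gamma/200\le\gamma/32$. Each of them lies in its own subcube, so it has $\Psi\ge\gamma$. Lemma 7 bounds their probability. Summing over $\gamma=2^m\gamma_0$, we find for any $\gamma_0\ge\Delta$ that
$$P(\sigma\text{ critical},\ G(\sigma)\ge\gamma_0)\le\sum_{m\ge0}e^{-4^m\gamma_0^2/(24k)}+\Big(1+\frac{12k}{\gamma_0}\Big)P(\mathcal B_{200}). \tag{11}$$

By (8), the choice $\gamma_0=\Delta$ covers every critical $\sigma$. Since $\Delta^2\ge48q\ge24k$, the sum in (11) is at most $2e^{-\Delta^2/(48q)}$, and the last term is at most $(1+\Delta)C_{200}e^{-c_{200}\Delta}$. As $\Delta\ge\Delta^2/q$, the theorem follows. □

For $0<\eta<1$, let $K_\eta(q,p)$ be the largest $K\le2q$ such that $\pi(q,p,k)\le\eta$ for all $k\le K$.

**COROLLARY 1.** *For each $\eta\in(0,1)$ there are constants $c_\eta,C_\eta>0$ such that, for all sufficiently large $q$ and all $p\ge1$,*
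$$c_\eta\min\{q,\,p+\sqrt q\}\le2q-K_\eta(q,p)\le C_\eta\min\{q,\,p+\sqrt q\}.$$

*Proof.* The upper bound follows from Theorem 2 and $K_\eta\ge q$.

By (3) and the central limit theorem, $2q-K_\eta$ is at least a positive multiple of $\sqrt q$. Put $p'=\min\{p,q\}$. If $p'^2\le8q/(1-\eta)$, this proves the lower bound. Otherwise, apply Proposition 2 with $p'$ columns, $r=p'$, and $\Delta=\lfloor p'/2\rfloor$. Its first factor is 1. By Chebyshev's inequality, its second factor is at least $1-8q/p'^2>\eta$. Hence $2q-K_\eta\ge p'/2$ as well. □

Let $\Phi$ denote the standard normal distribution function.

**THEOREM 3.** *Let $q\to\infty$ and $(2q-k)/\sqrt{2q}\to x\in(0,\infty)$.*

(i) *If $p=o(\sqrt q)$, then $\pi(q,p,k)$ and $\bar\pi(q,p,k)$ both tend to $2(1-\Phi(x))$.*

(ii) *If $p/\sqrt{2q}\to\kappa\in(0,\infty)$, then $\liminf\pi(q,p,k)\ge1-\Phi(x-2\kappa)$.*

*Proof.* (i) The lower bound follows from (3). For the upper bound, take any sequence of admissible designs and sets $S$. Let $M\to\infty$ so slowly that $M=o(k)$, $\Delta\ge C_Mp$, and $C_Me^{-c_M\Delta}\to0$. Put $\Gamma=\sqrt{Mk}$.

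Scores do not depend on $M$, so (11) applies with $\gamma_0=\Gamma$. Its derivation needs only $\Delta\ge\max\{5,C_{200}p\}$. It shows that the critical vectors with score above $\Gamma$ have probability $o(1)$.

The other critical vectors outside $\mathcal B_M$ give a system with $\rho=3\Gamma/M=o(\sqrt k)$. By (8), its labels satisfy $\|\ell\|_2^2\ge k-2\Gamma=k-o(k)$. Each of these vectors satisfies
$$|\sigma\cdot\ell^{a(\sigma)}|\ge G(\sigma)-\rho\ge\Delta-\rho=(x+o(1))\sqrt k .$$
By Lemma 8, this event has probability $2(1-\Phi(x))+o(1)$.

(ii) Apply Proposition 2 with $r=2p-\lfloor p^{2/3}\rfloor$. By the central limit theorem, its two factors tend to $1$ and $1-\Phi(x-2\kappa)$. □

Part (i) says that the median is asymptotically a least favorable design. For every $\kappa>0$, the bound in (ii) exceeds $2(1-\Phi(x))$ when $x$ is large. So the hypothesis $p=o(\sqrt q)$ cannot be relaxed to $p=O(\sqrt q)$.

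### 2.6. Related work on random signs.

The worst-case breakdown point for a fixed design is treated by He et al. [10], Mizera and Müller [11], and Giloni and Padberg [9]. For random matrices, worst-case and typical thresholds are known separately; see Donoho [6] and Dwork, McSherry, and Talwar [8]. For fixed designs, d'Orsi, Novikov, and Steurer [7] prove that the Huber estimator is consistent under symmetric errors even when most observations are outliers. They assume that the column space is well spread and that every observation has a positive chance of being accurate. Such hypotheses can give far more than a factor of two. We know of no earlier bound for random signs in terms of $q$ and $p$ alone.

Two known results also contain a factor of two. Candès et al. [2, Theorem 2.3] pass from random signs to fixed signs at half the density, with random positions in both cases. Theorem 2 goes in the opposite direction. The closest result in spirit is due to Rudra and Uurtamo [14, Theorem 1]: over a large alphabet, any code corrects nearly twice its worst-case number of errors if their positions are arbitrary and their values are random. That result concerns nearest-codeword decoding and is proved by counting. Proposition 1 is its analogue for $\ell_1$-regression.

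Theorem 2 also has a geometric reading, through the correspondence used in [6]. Suppose a polytope in $\mathbb R^{n-p}$ of full dimension has vertices $\pm a_1,\dots,\pm a_n$, and any $q$ of them without an antipodal pair span a face. Let the columns of $X$ be a basis of the linear dependencies among the $a_i$. Then $q(X)\ge q$, and the points $\sigma_ia_i$, $i\in S$, span a face whenever $\sigma$ is not critical. So Theorem 2 bounds the proportion of missing faces with $k$ vertices.

Several ideas in the proofs are borrowed. Lemma 2 selects coordinates by leverage, as in active regression [4]. The usual covering bound for clipped linear functions, used for example in [12], would cost a factor $\log(k/p)$. Lemma 7 is an approximate version of what Reimer's inequality [13] gives when intersecting subcubes have identical labels. Its proof combines the stability property (9), familiar from sample compression [1], with exchangeable pairs [3]. Lemma 8 uses the method of Stein and Tikhomirov [15].

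## 3. Bounding the q-strength by random search.

The heuristic in section 3 of [9] first obtains an upper bound on the strength from a feasible solution of a mixed-integer program. When the current bound is $k+1$, it draws sets $S$ of size $k$ and random signs on them. It lowers the bound to $k$ as soon as (1) is unsolvable. We assume that each sign vector is uniform, given $S$ and all earlier draws.

**COROLLARY 2.** *Let $X$ be $q$-strong with $p$ columns, and let $q<k\le2q-Cp$, with $C,c$ as in Theorem 2. If the random search starts from a bound larger than $k$, the probability that it reaches $k$ within $m$ trials is at most*
$$mC\exp\big(-c\,(2q-k)^2/q\big).$$

*Proof.* To reach $k$, some trial must draw a fatal $\sigma$ on a set of size $k$. Apply Theorem 2 to each trial. □

For example, let $0<\varepsilon<1$ be fixed and $p\le\varepsilon q/C$. Then the search needs exponentially many trials in $q$ to bring the bound down to $(2-\varepsilon)q$, however well the sets $S$ are chosen. The corollary does not limit the initial mixed-integer step.

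### 3.1. The telephone data.

The constants in Theorem 2 are too large for small data sets, but Theorem 1 applies directly. The telephone data analyzed in [9] have rows $(1,i)$ for $i=1,\dots,24$, and strength 6. So on any seven years, at most a fraction $b(6,2)=7/64$ of the sign vectors is fatal.

For the last seven years the exact fraction is $1/64$. The linear function $i-7$ has absolute sum 98 on $S$ and 76 on $Z$, so the two constant sign vectors are fatal. By the proof of Proposition 1, any other fatal vector would be the sign vector of $\pm(i-z)$ for some $18<z<24$. Such a function has absolute sum at most 21 on $S$ and at least 153 on $Z$, so no other vector is fatal.

## 4. Conclusion.

In the worst case over designs of strength at least $q$ with $p$ columns, random signs raise the number of tolerated outliers from $q$ to $2q-\Theta(\min\{q,p+\sqrt q\})$. Thus they asymptotically double it exactly when $p=o(q)$. We have also found the worst-case probability of breakdown exactly for $q+1$ outliers, and its limit in the critical window for $p=o(\sqrt q)$.

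We have not determined the coefficient of $p$ in the deficit when $\sqrt q\ll p\ll q$. Proposition 2 shows that it is at least 2, and Theorem 2 bounds it by an absolute constant. Whether it equals 2 remains open.
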